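# An Active-Set Frank-Wolfe Variant with Optimal Deterministic Gradient Complexity over the High-Dimensional Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a possibly non-convex function with Lipschitz continuous gradient over the unit simplex. Cristofari, De Santis, Lucidi and Rinaldi showed that the limit points of their active-set Frank-Wolfe methods are stationary. We add to their framework a step that learns curvature on a small working set of variables. Under their assumptions, limit points remain stationary, and a point with Frank-Wolfe gap at most ε is found with $O(\varepsilon^{-2})$ function and gradient evaluations. If the Hessian is also Lipschitz continuous, the same algorithm needs only $O(\varepsilon^{-5/3})$ evaluations. For a ν-Hölder continuous Hessian, the exponent is $(6+4\nu)/(3+3\nu)$. Smoothness is measured in the Euclidean norm, and the bounds do not depend on the dimension. In sufficiently high dimension, we prove that no deterministic first-order method achieves a smaller exponent. The upper bounds extend to the ℓ₁-ball.

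**Keywords.** Active-set methods. Frank-Wolfe. Unit simplex. Oracle complexity.

**AMS subject classifications.** 65K05. 90C26. 90C60.

## 1 Introduction

Consider the problem

$$\min_{x\in\Delta} f(x),\qquad \Delta=\{x\in\mathbb R^n:\ e^Tx=1,\ x\ge0\},\tag{1}$$

where $f\in C^1(\mathbb R^n)$ and $\nabla f$ is Lipschitz continuous on Δ with constant $L>0$. A feasible point is stationary exactly when its *Frank-Wolfe gap*

$$G(x)=\max_{u\in\Delta}\nabla f(x)^T(x-u)$$

vanishes. An *oracle call* returns $f$ and $\nabla f$ at one point.

The method AS-SIMPLEX of [5] alternates two steps. It sets to zero the variables estimated active, and then moves the others along a Frank-Wolfe, away-step or pairwise direction. The main result of that paper [5, Theorem 3] is that every limit point is stationary. Linear rates were later obtained under local strong convexity [6] or, for related methods, under a Kurdyka-Łojasiewicz inequality [15].

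Without such conditions, Frank-Wolfe variants are known to reach $G(x)\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations [1, 10]. We are not aware of a better dimension-free bound on the number of oracle calls for (1), even for the class of functions with Lipschitz continuous Hessian. For that class, cubic regularization needs $O(\varepsilon^{-3/2})$ iterations [4], but it evaluates Hessians. Gradient methods for unconstrained problems reach $\|\nabla f\|\le\varepsilon$ in $O(\varepsilon^{-7/4})$ calls [2, 11], with a Hölder version in [12], or in $O(n^{1/4}\varepsilon^{-13/8})$ calls [9]. The exponent $7/4$ is also known for scaled optimality conditions under bound constraints [14].

Here we determine the dimension-free exponent for (1). Let

$$p(\nu)=\frac{6+4\nu}{3+3\nu},\qquad\text{so that}\quad p(0)=2,\quad p(1)=\frac53 .$$

- We add one step to AS-SIMPLEX and retain the conclusion of [5, Theorem 3] under its hypotheses. The new method needs $O(\varepsilon^{-2})$ oracle calls, and $O(\varepsilon^{-p(\nu)})$ calls if the Hessian is ν-Hölder continuous (Theorem 1). It uses $L$, but neither ν nor the Hölder constant.
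- For every $\nu\in[0,1]$ and large $n$, every deterministic first-order method needs $\Omega(\varepsilon^{-p(\nu)})$ calls (Theorem 2). In particular, extra smoothness is necessary for such a method to go below $\varepsilon^{-2}$.

The upper bounds concern the enlarged method, and they count oracle calls rather than arithmetic operations. They do not contradict the unconstrained lower bound $\Omega(\varepsilon^{-12/7})$ of [3], because $G$ measures the gradient coordinate by coordinate.

Several ingredients come from earlier work. Turning a regret bound into a stationarity bound at an averaged point is the idea of [7], and it was combined with Hessian approximations in [9]. Our one-step inequality is that of the mirror-prox method [13], and we exploit negative curvature in the spirit of [2]. Whether a mismatch between the norm of smoothness and the feasible set can be exploited was asked, for convex problems, in [8]. The lower bound uses the zero-chains and the resisting oracle of [3], together with a long hidden valley as in [16]. The new elements are the working-set rule with its regret bound (Lemma 2) and the hard function of Section 5.

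The paper proceeds as follows. Section 2 recalls the active-set estimate and introduces working sets. Section 3 describes the algorithm, and Section 4 analyzes its convergence. Section 5 proves the lower bound. Section 6 treats the ℓ₁-ball, and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the unit vectors and $e$ for the vector of ones. For an index set $S$, its complement is $S^c$ and $v_S$ is the corresponding subvector of $v$. The optimal value of (1) is $f^*$. The diameter of Δ is at most $\sqrt2$, and its ℓ₁-diameter is at most 2.

## 2 Active-set estimate and working sets

### 2.1 Descent property of the active-set iteration

Following [5], let $\mu_i(x)=\nabla f(x)^T(e_i-x)$ and

$$A(x)=\{i:\ x_i\le\kappa\mu_i(x)\},\qquad N(x)=A(x)^c .$$

**Assumption 1.** The parameter κ satisfies $0<\kappa\le 1/(2Ln)$.

An iteration of AS-SIMPLEX from a non-stationary point $x$ chooses $j\in\operatorname{Argmin}_i\nabla_if(x)$ and forms

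$$\tilde x=x+\sum_{i\in A(x)}x_i(e_j-e_i).$$

Since $\mu_j(x)<0$, we have $j\in N(x)$. Let $\hat\imath$ minimize $\nabla_if(\tilde x)$ over $N(x)$, and let $\hat\jmath$ maximize it over the support of $\tilde x$. The direction $d$ is given by one of three rules:

- (FW) $d=e_{\hat\imath}-\tilde x$;
- (AFW) $d$ is whichever of $e_{\hat\imath}-\tilde x$ and $\tilde x-e_{\hat\jmath}$ has the smaller directional derivative;
- (PFW) $d=e_{\hat\imath}-e_{\hat\jmath}$.

If $\nabla f(\tilde x)^Td=0$, the new point is $x^+=\tilde x$. Otherwise it is

$$x^+=\tilde x+\min\{\alpha_{\max},-\nabla f(\tilde x)^Td/(2L)\}\,d,$$

where $\alpha_{\max}$ is the largest feasible stepsize. This is an admissible initial stepsize for the Armijo search of [5], and it is accepted without backtracking. If $x$ is stationary, we put $x^+=x$.

We need only the following consequence of [5, Proposition 5].

**Proposition 1.** *Under Assumption 1, $f(x^+)\le f(x)$ for each of the three rules.*

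*Proof.* Let $x$ be non-stationary and let

$$s=-\nabla f(x)^T(\tilde x-x)=\sum_{i\in A(x)}x_i(\mu_i(x)-\mu_j(x)).$$

The Cauchy-Schwarz inequality gives $\|\tilde x-x\|^2\le n\sum_{i\in A(x)}x_i^2\le n\kappa s$. Hence $f(\tilde x)\le f(x)-(1-Ln\kappa/2)s\le f(x)$. The second step does not increase $f$, because $f(\tilde x+\alpha d)\le f(\tilde x)+\alpha\nabla f(\tilde x)^Td+L\alpha^2$. □

### 2.2 Curvature on a working set

The faster rates rely on the following assumption.

**Assumption 2.** The function $f$ is twice continuously differentiable, and for some $\nu\in(0,1]$ and $M\ge0$,

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\nu\qquad\text{for all }x,y\in\Delta .$$

Fix $x\in\Delta$, $\alpha\in(0,1]$ and an index set $S$, called the *working set*. With $P=I-ee^T/n$, define

$$c_j=\frac1\alpha P\Big[\nabla f\big(x+\alpha(e_j-x)\big)-\nabla f\big(x+\alpha(e/n-x)\big)\Big],\qquad j\in S.$$

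Let $B(S)$ be the symmetric $n\times n$ matrix whose $(i,j)$ entry is

- $\frac12((c_j)_i+(c_i)_j)$ if $i,j\in S$;
- $(c_j)_i$ if $j\in S$ and $i\notin S$;
- $0$ if $i,j\notin S$.

This matrix costs $|S|+1$ oracle calls, all at feasible points, and its entries are bounded by $L$ in absolute value.

**Proposition 2.** *Let Assumption 2 hold and let $\alpha\le R\le1$. Put $E=(L+M)R^{1+\nu}$, and let $q$ be the second-order Taylor polynomial of $f$ at $x$. For every $x'\in\Delta$ with $\|x'-x\|\le3R$,*

$$\|\nabla f(x')-\nabla q(x')\|\le5E,\qquad |f(x')-q(x')|\le5RE.\tag{2}$$

*If $x',x''$ are two such points, $v,v'\in\Delta-\Delta$ and $x''-x'=\frac\alpha2v'$, then*

$$v^T\Big(\nabla f(x'')-\nabla f(x')-\frac\alpha2B(S)v'\Big)\le\frac{L\alpha}2\|v_{S^c}\|\,\|v'_{S^c}\|+35E.\tag{3}$$

*Proof.* Taylor's formula gives (2), since $3^{1+\nu}/(1+\nu)$ and $3^{2+\nu}/((1+\nu)(2+\nu))$ are at most $9/2$.

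Let $H=P\nabla^2f(x)P$, so that $\|H\|\le L$. Let $B^\circ$ be obtained from $H$ by setting its $S^c\times S^c$ block to zero. By (2), $\alpha\|c_j-He_j\|\le10E$. The entries of $\alpha(B(S)-B^\circ)$ are therefore bounded by $10E$, and

$$\tfrac\alpha2|v^T(B(S)-B^\circ)v'|\le20E.$$

Again by (2), $v^T(\nabla f(x'')-\nabla f(x'))\le\frac\alpha2v^THv'+15E$. Finally, $v^T(H-B^\circ)v'\le L\|v_{S^c}\|\|v'_{S^c}\|$. Adding these estimates gives (3). □

## 3 Algorithmic framework

### 3.1 The working-set step

Algorithm 1 takes short steps along directions $z_t-x$ with $z_t\in\Delta$. Each target $z_t$ is kept close to an anchor $a_t$, but only in the variables outside the working set. A variable joins the working set as soon as its anchor value has increased by θ. We write $\|v\|_t=\|v_{S_t^c}\|$.

---

**Algorithm 1** Working-set step WS$(x,\eta,T)$

Input: $x\in\Delta$, $\eta>0$ and an integer $T\ge4$ such that $R:=\eta T^3/L\le1/2$.

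Set $\alpha=R/T$, $\theta=1/T$, $\lambda=L\alpha$, $a_0=y_0=x$, $\Omega_0=0$ and $S_0=\{i:x_i\ge\theta\}$.

For $t=0,1,\dots$

1. Compute $h_t=\nabla f\big(y_t+\frac\alpha2(a_t-x)\big)$.
2. Find $z_t\in\Delta$ with $\max_{u\in\Delta}\nabla m_t(z_t)^T(z_t-u)\le\eta$, where
$$m_t(z)=h_t^Tz+\tfrac\alpha4(z-a_t)^TB(S_t)(z-a_t)+\tfrac\lambda2\|z-a_t\|_t^2 .$$
3. Set $d_t=z_t-x$ and $w_t=y_t+\frac\alpha2d_t$, and compute $g_t=\nabla f(w_t)$.
4. Let $a_t^+$ minimize $g_t^Ta+\frac\lambda2\|a-a_t\|_t^2$ over $a\in\Delta$.
5. Let $\omega_t$ be the largest $\omega\le\min\{1,T-\Omega_t\}$ such that $(a_t+\omega(a_t^+-a_t))_i\le x_i+\theta$ for all $i\notin S_t$.
6. Set $a_{t+1}=a_t+\omega_t(a_t^+-a_t)$, $\;y_{t+1}=y_t+\alpha\omega_td_t$ and $\Omega_{t+1}=\Omega_t+\omega_t$.
7. Set $S_{t+1}=S_t\cup\{i:(a_{t+1})_i=x_i+\theta\}$.
8. If $\Omega_{t+1}=T$ or $|S_{t+1}\setminus S_0|\ge30T$, set $J=t+1$ and leave the loop.

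Output: $\bar w=\Omega_J^{-1}\sum_{t<J}\omega_tw_t$, and a point $y$ of least objective value among $y_J$ and the points $y_t+Rd_t$, $t<J$.

---

The matrices $B(S_t)$ are built at the input point $x$, so each vector $c_j$ is computed once. We will use the identities

$$\lambda\theta=\eta T,\qquad\lambda\theta^2=\eta .$$

**Lemma 1.** *Algorithm 1 is well defined and makes $O(T)$ oracle calls, all at points of Δ within distance $3R$ of $x$. Assumption 2 is not needed for this.*

*Proof.* By induction, $(a_t)_i<x_i+\theta$ for $i\notin S_t$, so $\omega_t>0$. Every pass through the loop has $\omega_t=1$, or enlarges the working set, or is the last one. Hence $J\le31T+1$. Since $|S_0|\le T$, we also have $|S_t|\le31T$ for $t<J$.

Every evaluation point has the form $x+\sum_j\beta_j(u_j-x)$ with $u_j\in\Delta$, $\beta_j\ge0$ and $\sum_j\beta_j\le2R\le1$. It is therefore feasible and within $3R$ of $x$.

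Step 2 needs no oracle call. Start from a vertex minimizing $h_t^Tz$, where $m_t$ exceeds its minimum over Δ by at most $3\lambda$. The second derivative of $m_t$ along any vector of $\Delta-\Delta$ is at most $4\lambda$. While the gap of $m_t$ exceeds η, a Frank-Wolfe step with stepsize $\eta/(4\lambda)$ thus lowers $m_t$ by at least $\eta^2/(8\lambda)$. At most $24T^4$ such steps are needed. □

**Remark 1.** Each of these inner Frank-Wolfe steps costs $O(n)$ operations, and Step 4 is a separable convex quadratic problem. No non-convex problem has to be solved globally.

With a fixed Euclidean proximal term, the usual regret bound is of order λ. The next lemma shows that the growing working set reduces it to order λθ.

**Lemma 2.** *Let Assumption 2 hold and suppose that*

$$E=(L+M)R^{1+\nu}\le\eta/100.\tag{4}$$

*Then, for all $u\in\Delta$, $t<J$ and $j\le J$,*

$$g_t^Td_t\le(T+2)\eta,\tag{5}$$

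$$\sum_{s<j}\omega_sg_s^T(z_s-u)\le\tfrac72\eta T,\tag{6}$$

$$\sum_{s<j}\omega_sg_s^Td_s\le2\eta T-\tfrac\eta2|S_j\setminus S_0|.\tag{7}$$

*Proof.* We omit the index $t$ on vectors. The optimality condition of Step 4 gives

$$g^T(a^+-u)\le\tfrac\lambda2\big(\|a-u\|_t^2-\|a^+-u\|_t^2-\|a-a^+\|_t^2\big).$$

Put $\hat g=h+\frac\alpha2B(S_t)(z-a)$. The condition of Step 2, tested at $a^+$, gives

$$\hat g^T(z-a^+)\le\eta+\tfrac\lambda2\big(\|a-a^+\|_t^2-\|z-a\|_t^2-\|z-a^+\|_t^2\big).$$

By (3) and (4),

$$(g-\hat g)^T(z-a^+)\le\tfrac\lambda2\|z-a^+\|_t\|z-a\|_t+\eta .$$

Adding the three inequalities, we get

$$g_t^T(z_t-u)\le\tfrac\lambda2\big(\|a_t-u\|_t^2-\|a_t^+-u\|_t^2\big)+2\eta.\tag{8}$$

For $i\notin S_t$ we have $|(a_t)_i-x_i|\le\theta$, so $\|a_t-x\|_t^2\le2\theta$. Taking $u=x$ in (8) proves (5).

By convexity,

$$\omega_t\big(\|a_t-u\|_t^2-\|a_t^+-u\|_t^2\big)\le\|a_t-u\|_t^2-\|a_{t+1}-u\|_t^2 .$$

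Multiply (8) by $\omega_t$ and sum. Each coordinate telescopes until it enters the working set, so

$$\sum_{s<j}\omega_sg_s^T(z_s-u)\le2\eta T+\frac\lambda2\sum_{i\notin S_0}\big[(x_i-u_i)^2-(x_i+v_i-u_i)^2\big].$$

Here $v_i=\theta$ if $i\in S_j$, and $v_i=(a_j)_i-x_i\le\theta$ otherwise.

For $u=x$ the bracket equals $-v_i^2$, which proves (7). In general, it equals

$$2v_iu_i+x_i^2-(x_i+v_i)^2\le2\theta u_i+\theta x_i .$$

The brackets thus sum to at most $3\theta$, which proves (6). □

**Proposition 3.** *Under Assumption 2 and (4), the output of Algorithm 1 satisfies*

$$G(\bar w)\le16\eta\qquad\text{or}\qquad f(y)\le f(x)-\eta^2T^3/L .$$

*Proof.* Note that $\eta^2T^3/L=R\eta$. Let $q$ be as in Proposition 2, and put $\gamma_t=\alpha d_t^T\nabla^2f(x)d_t$. For $\beta\ge0$, (2) and (4) give

$$\begin{aligned}q(y_t+\beta\alpha d_t)-q(y_t)&=\beta\alpha\Big(\nabla q(w_t)^Td_t+\frac{\beta-1}2\gamma_t\Big)\\&\le\beta\alpha\Big(g_t^Td_t+\eta+\frac{\beta-1}2\gamma_t\Big).\end{aligned}\tag{9}$$

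If $\gamma_s\ge-20\eta$ for all $s<j$, summing (9) with $\beta=\omega_s$ yields

$$q(y_j)-f(x)\le\alpha\sum_{s<j}\omega_sg_s^Td_s+11R\eta.\tag{10}$$

We distinguish three cases.

(i) *Some $\gamma_t$ is less than $-20\eta$.* Take the first such $t$. By (10) and (7), $q(y_t)-f(x)\le13R\eta$. By (9) with $\beta=T$ and (5),

$$q(y_t+Rd_t)-q(y_t)\le(13-9T)R\eta .$$

Since $T\ge4$, (2) gives $f(y_t+Rd_t)\le f(x)-R\eta$.

(ii) *All $\gamma_t\ge-20\eta$, and $|S_J\setminus S_0|\ge30T$.* By (10) and (7), $q(y_J)\le f(x)-2R\eta$. Hence $f(y_J)\le f(x)-R\eta$.

(iii) *All $\gamma_t\ge-20\eta$, and $\Omega_J=T$.* Let $\bar g=T^{-1}\sum_{t<J}\omega_tg_t$. Since $\nabla q$ is affine, (2) gives $\|\bar g-\nabla f(\bar w)\|\le10E$.

The vectors $w_t-x$ and $\bar w-x$ are nonnegative combinations of the $d_s$ with total weight at most $3R/2$. By (5), $\nabla f(x)^Td_t\le(T+2)\eta+3LR\le4LR$. Consequently,

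$$\nabla f(\bar w)^T(\bar w-x)\le6LR^2+L\|\bar w-x\|^2\le11E .$$

Let $u$ attain the maximum that defines $G(\bar w)$. The preceding estimates give $\bar g^T(u-x)\le26E-G(\bar w)$. Write $d_t=(z_t-u)+(u-x)$ in (10), and use (6) and (2). We obtain

$$f(y_J)-f(x)\le R\big(\tfrac{29}2\eta+31E-G(\bar w)\big)\le R\big(15\eta-G(\bar w)\big).$$

If $G(\bar w)>16\eta$, the right-hand side is less than $-R\eta$. □

### 3.2 Combining the working-set step with the active-set strategy

Proposition 3 obtains a decrease of order $T^3$ from $O(T)$ oracle calls. The largest $T$ allowed by (4) is unknown, so Algorithm 2 adjusts $T$ by doubling and halving.

---

**Algorithm 2** AS-SIMPLEX with working sets (AS-WS-SIMPLEX)

Choose $x^0\in\Delta$, and set $\eta=L/128$ and $T=4$.

For $k=0,1,\dots$

1. If $G(x^k)=0$, stop.
2. Choose $j\in\operatorname{Argmin}_i\nabla_if(x^k)$ and set $\hat x^k=x^k+\min\{1,G(x^k)/(2L)\}(e_j-x^k)$.
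3. If $\eta T^3/L\le1/2$, compute $(\bar w^k,y)=\mathrm{WS}(x^k,\eta,T)$, and replace $\hat x^k$ by $y$ if $f(y)<f(\hat x^k)$. Otherwise set $\bar w^k=x^k$.
4. Update the parameters by the first rule that applies:
   - *(end of phase)* if $\min\{G(x^k),G(\bar w^k)\}\le16\eta$, halve η and set $T=4$;
   - *(success)* if $f(\hat x^k)\le f(x^k)-\eta^2T^3/L$, double $T$;
   - *(failure)* otherwise, halve $T$.
5. Set $x^{k+1}=(\hat x^k)^+$, using the iteration of Section 2.1 with rule (FW), (AFW) or (PFW).

---

The proof below shows that no failure occurs at $T=4$, so $T\ge4$ throughout.

## 4 Global convergence analysis

**Theorem 1.** *Let Assumption 1 hold, and run Algorithm 2 with any of the three rules. Put $\delta_f=f(x^0)-f^*$ and let $0<\varepsilon\le L/4$. There is an absolute constant $C$ for which the following statements hold.*

*(a) Either the algorithm stops at a stationary point, or $G(x^k)\to0$ and every limit point of $\{x^k\}$ is stationary.*

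*(b) One of the points $x^k,\bar w^k$ has gap at most ε after no more than*

$$C\Big(\log\frac L\varepsilon+\frac{L\delta_f}{\varepsilon^2}\Big)$$

*oracle calls.*

*(c) If Assumption 2 also holds, this number of calls is at most*

$$C\Big(\Big(\frac L\varepsilon\Big)^{1/6}+\frac{\delta_f\,L^{1/3}(L+M)^{2/(3+3\nu)}}{\varepsilon^{\,p(\nu)}}\Big).$$

*For $\nu=1$, the second term is $\delta_f\,L^{1/3}(L+M)^{1/3}\varepsilon^{-5/3}$.*

*Proof.* Steps 2 and 3, together with Proposition 1, give

$$f(x^{k+1})\le f(\hat x^k)\le f(x^k)-\min\Big\{\frac{G(x^k)^2}{4L},\frac{G(x^k)}2\Big\}.\tag{11}$$

Since $f$ is bounded below on Δ and $G$ is continuous, (a) follows.

Call a *phase* the set of iterations that share one value of η. By Lemma 1, the cost of a phase is at most a constant times the sum of its values of $T$.

In an iteration that does not end the phase, $G(x^k)>16\eta$. By (11), the decrease is then at least $64\eta^2/L$. Hence no failure occurs at $T=4$.

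Under Assumption 2, condition (4) reads $T\le\Theta$, where

$$\Theta^3=\frac L\eta\Big(\frac{\eta}{100(L+M)}\Big)^{1/(1+\nu)}.$$

It also implies $R\le1/2$. By Proposition 3, no failure occurs at $T\le\Theta$.

For (b), let $T_*=4$. For (c), let $T_*$ be the largest power of two not exceeding $\max\{4,\Theta\}$. Within a phase, $T$ doubles until it reaches $T_*$ and never falls below $T_*$ afterwards. We bound the sum of the values of $T$ in three parts.

- Successes with $T<T_*$ contribute at most $T_*$.
- A success with $T\ge T_*$ lowers $f$ by at least $T\eta^2T_*^2/L$. These successes contribute at most $L\delta_f/(\eta^2T_*^2)$.
- Passages from $T/2$ to $T$ alternate with passages from $T$ to $T/2$. Thus each failure at level $T$, and the last iteration if its level is $T>4$, can be matched with a distinct earlier success at level $T/2$.

The phase is therefore finite, and

$$\sum T\le4+3\Big(T_*+\frac{L\delta_f}{\eta^2T_*^2}\Big).\tag{12}$$

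A point with gap at most ε has been found by the end of the first phase with $16\eta\le\varepsilon$. That phase has $\eta\ge\varepsilon/32$. Summing (12) over the phases with $T_*=4$ proves (b).

For (c), use $\Theta/2\le T_*\le4+(L/\eta)^{1/6}$. The right-hand side of (12) is then at most a constant times

$$(L/\eta)^{1/6}+\delta_fL^{1/3}(L+M)^{2/(3+3\nu)}\eta^{-p(\nu)}.$$

Both terms form geometric series over the phases, and (c) follows. □

## 5 A matching lower bound

The notation of this section is independent of Sections 2–4. We first build a function $F$ on $\mathbb R^d$ and study it on

$$K=\{w\ge0:\ e^Tw\le\tau\}.$$

The function has a valley that passes through $N$ variables in turn. Each passage to the next variable is unlocked by a long chain of auxiliary variables. Only a bounded number of chains is switched on at any point, so a bounded mass τ suffices.

### 5.1 Construction

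Let $\nu\in[0,1]$ and let $\zeta>0$ be small. The absolute constants τ and $C_1$ will be chosen in this order, before ζ. Set

$$k=\lceil\zeta^{-\nu/(3+3\nu)}\rceil,\qquad r=\zeta k^3,\qquad m=\lceil1/r\rceil,\qquad N=\lfloor1/(C_1\zeta)\rfloor .$$

Then $\zeta\le r^{1+\nu}$, and $r\le1$ for small ζ.

Let $\psi(s)=\max\{s-1,0\}^4$ and $\delta=10^{-4}$. Fix nondecreasing $C^\infty$ functions on $\mathbb R$ as follows:

- $\chi=0$ on $(-\infty,0.1]$ and $\chi=1$ on $[0.3,\infty)$;
- $\varphi=0$ on $(-\infty,0]$, $\varphi'\ge1$ on $[1/4,1]$ and $\varphi'=0$ on $[2,\infty)$;
- $\beta(s)=s$ for $|s|\le1$ and $\beta'(s)=0$ for $|s|\ge2$;
- $c=-1$ on $(-\infty,\delta]$ and $c=1$ on $[2\delta,\infty)$;
- $\Xi'=10/\delta$ on $(-\infty,2\delta]$ and $\Xi'=0$ on $[3\delta,\infty)$.

A *chain* is a vector $y=(y_0,\dots,y_{mk})$. Put $s_j=y_{jk}/r$ for $0\le j\le m$. Put $u_i=y_i/k$ if $k$ divides $i$, and $u_i=y_i$ otherwise. Define

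$$Q(y)=\frac12\sum_{i<mk}(u_{i+1}-u_i)^2,$$

$$\Gamma(y,Z)=Z+r\Big[\beta(s_0)+\sum_{j=1}^m\varphi(s_j)-(1-\chi(s_m))\,\beta(Z/r)\Big].$$

The variables of $F$ are scalars $Y_0,\dots,Y_N$ and chains $y^0,\dots,y^{N-1}$, in the order

$$w=(Y_0,y^0,Y_1,y^1,\dots,y^{N-1},Y_N).$$

Their number $d$ is of order $Nmk$, that is, of order $\zeta^{-p(\nu)}$. Put

$$W_i=\psi(Y_i),\qquad t=\sum_iW_i,\qquad V=\sum_{j\ge i+2}W_iW_j,\qquad D=(t-1)^2+V,$$

with $W_i=0$ for indices outside $\{0,\dots,N\}$. Let $h_0=0$ and $h_i=3+i/N$ for $i\ge1$. Writing $c=c(D)$, define

$$\begin{aligned}F(w)={}&(t-1)^2+\Xi(D)+c\sum_ih_iW_i+\zeta\|Y\|^2+\sum_{l<N}Q(y^l)\\&-7\zeta\,\frac{1+c}2\Big(Y_0+\sum_{l=2}^N\chi(W_l)Y_{l-1}\Big)-7\zeta\,\frac{1-c}2\sum_{l<N}\chi(W_l)\,\Gamma(y^l,Y_{l+1}).\end{aligned}\tag{13}$$

**Lemma 3.** *The function $F$ is $C^3$. On the ball $\|w\|\le\tau$, the quantities $|F|$, $\|\nabla F\|$, $\|\nabla^2F\|$ and the ν-Hölder constant of $\nabla^2F$ are bounded in terms of τ only. Moreover, $F$ is a zero-chain: if $w_i=0$ for all $i\ge j$, then $\nabla_iF(w)=0$ for all $i>j$.*

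*Proof.* In this proof, constants depend only on τ. Near any point of the ball, at most $\tau^2$ of the $W_i$ are not identically zero. Also $\|\nabla^2Q\|\le4$. Hence all terms of (13) except the last have bounded derivatives of orders zero to three.

The nonlinear part of Γ is a sum of terms in disjoint groups of at most two variables. Its derivatives of orders $0,1,2,3$ thus have norms $O(1)$, $O(\sqrt m)$, $O(1/r)$ and $O(1/r^2)$. It follows that the last term of (13) has bounded value and gradient, Hessian $O(\zeta/r)$ and third derivative $O(\zeta/r^2)$. Between two points $w$ and $w'$, its Hessian changes by at most a constant times

$$\frac\zeta r\min\Big\{1,\frac{\|w-w'\|}r\Big\}\le\frac{\zeta}{r^{1+\nu}}\|w-w'\|^\nu\le\|w-w'\|^\nu .$$

For the zero-chain property, consider a variable that vanishes together with its predecessor and all its successors.

- If it is $Y_{l+1}$, its partial derivative vanishes because $\psi'(0)=0$, $\chi(W_{l+2})=0$ and $\partial_Z\Gamma=1-\beta'(0)=0$.
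- If it belongs to a chain $y^l$, the derivative of $Q$ vanishes. So does the derivative of the last term of (13): use $\chi(W_l)=0$ for $y^l_0$, and $\varphi'(0)=\chi'(0)=0$ for the other variables. □

**Lemma 4.** *For suitable absolute constants τ and $C_1$, and all sufficiently small ζ, every $w\in K$ with $Y_N\le1$ satisfies*

$$G_K(w):=\max_{w'\in K}\nabla F(w)^T(w-w')>\zeta/100 .$$

*Proof.* Suppose that $G_K(w)\le\zeta/100$. Constants in $O(\cdot)$ may depend on τ, but not on $C_1$. Since $1/N\ge C_1\zeta$, we can choose $C_1$ so that $1/N$ dominates all the $O(\zeta)$ terms below.

Let $\sigma=\max\{0,-\min_j\nabla_jF(w)\}$. Then

$$G_K(w)=\nabla F(w)^Tw+\tau\sigma=\sum_jw_j(\nabla_jF(w)+\sigma)+\sigma(\tau-e^Tw),\tag{14}$$

and all terms on the right are nonnegative. Writing $g_i=\partial F/\partial Y_i$, we deduce that

$$Y_i\ge1\ \Longrightarrow\ g_i\le\zeta/100.\tag{15}$$

Let $b_i$ be the partial derivative of (13) with respect to $W_i$, regarded as an independent variable. Put

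$$\Lambda=\Xi'(D)+c'(D)\sum_jh_jW_j,\qquad V_i=\sum_{|j-i|\ge2}W_j .$$

Then $0\le\Lambda=O(1)$, and

$$g_i=\psi'(Y_i)b_i+2\zeta Y_i-7\zeta P_i,\qquad b_i=2(t-1)(1+\Lambda)+\Lambda V_i+ch_i+O(\zeta).\tag{16}$$

Here $P_0=(1+c)/2$ and, for $i\ge1$,

$$P_i=\frac{1+c}2\chi(W_{i+1})+\frac{1-c}2\chi(W_{i-1})\,\partial_Z\Gamma(y^{i-1},Y_i).$$

At most τ of the $W_i$ are positive, and $W_i\le\tau\psi'(Y_i)$. By (15) and (16),

$$b_i\ge1/100\ \Longrightarrow\ W_i=O(\zeta).\tag{17}$$

*Step 1: the case $D>3\delta$ is impossible.* Here $\Lambda=0$ and $c=1$. For $i\ge1$ we have $b_i\ge1/2$, so $W_i=O(\zeta)$. It follows that $P_i=0$ and $g_i\ge0$ for $i\ge1$. Also $V=O(\zeta)$, so $(t-1)^2>2\delta$.

If $t>1$, then $b_0\ge1/100$, and (17) gives the contradiction $t=O(\zeta)$. If $t<1$, then $b_0<0$ and $Y_0<2$, so $g_0\le-3\zeta$. The chains contribute $2\sum_lQ(y^l)\ge0$ to $\nabla F(w)^Tw$. Thus $G_K(w)\ge(\tau-2)|g_0|>\zeta/100$ for $\tau\ge3$, again a contradiction.

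*Step 2: σ is small.* We now have $D\le3\delta$, so $|t-1|\le0.02$ and $Y_i\le3$ for all $i$. Let $W_l$ be a largest component of $W$. From $t^2\le3W_lt+2V$ we get $W_l\ge0.3$. In particular, $l<N$ and $\chi(W_l)=1$.

Call $i$ *far* if $|i-l|\ge2$. The far components sum to $V_l\le V/W_l\le0.001$. For far $i$ we have $V_i\ge0.3$, and hence

$$b_i\ge\Lambda/4+ch_i-0.05 .$$

If $\Lambda\ge20$, this gives $b_i\ge1/2$ for every far $i$. If $\Lambda<20$, then $D>2\delta$ and $c=1$, so $b_i\ge1/2$ for every far $i\ne0$. Therefore $g_i\ge0$ unless $i=0$ or $|i-l|\le2$. The variables $Y$ thus contribute at least $-18\sigma$ to $\nabla F(w)^Tw$.

At most three chains have $\chi(W_j)\neq0$. For each of them, $y^T\nabla_y\Gamma$ is at most an absolute constant times $r(m+2)\le4$. The chains thus contribute at least $-C_0\zeta$, with $C_0$ independent of τ. By (14),

$$(\tau-18)\sigma\le(C_0+1)\zeta .$$

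Fix $\tau=18+100(C_0+1)$. Then

$$\sigma\le\zeta/100.\tag{18}$$

*Step 3: localization.* By (15), (16) and (18), $W_ib_i=O(\zeta)$ for all $i$. In particular, $b_l=O(\zeta)$. If $l\ge1$, this forces $\Lambda\ge20$, since otherwise $c=1$ and $b_l\ge2$.

For every value of $l$, all far indices therefore have $b_i\ge1/2$, and (17) gives $V_l=O(\zeta)$. Consequently,

$$2(t-1)(1+\Lambda)+ch_l=O(\zeta),\qquad V=W_{l-1}W_{l+1}+O(\zeta),\tag{19}$$

and, for those of the indices $l\pm1$ that exist,

$$b_{l\pm1}=\Lambda W_{l\mp1}+c\,(h_{l\pm1}-h_l)+O(\zeta).\tag{20}$$

We will use two consequences of (15), (16) and (18):

- (A) If $b_i\ge0$ and $P_i=0$, then $W_i=0$. Otherwise $Y_i>1$ and $g_i\ge2\zeta$.
- (B) We cannot have $b_i\le0$ and $P_i=1$, since this gives $g_i\le6\zeta-7\zeta$.

*Step 4: the case $D>2\delta$ is impossible.* Here $c=1$. By (20), $b_{l+1}>0$. Also $P_{l+1}=0$, so $W_{l+1}=0$ by (A). If $l=0$, then (19) gives $D=O(\zeta)$, a contradiction. If $l\ge1$, then $b_{l-1}<0$ by (20) and $P_{l-1}=1$, contradicting (B).

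*Step 5: the case $D\le2\delta$ is impossible.* Here $\Lambda\ge10/\delta$, so (19) gives $|t-1|\le\delta/4$. Multiplying the formula for $b_{l+1}$ by $W_{l+1}$ gives $\Lambda W_{l-1}W_{l+1}\le5$. Hence $V\le\delta/2+O(\zeta)$, so $D<\delta$ and $c=-1$.

If $l\ge1$, then $b_{l-1}>0$ and $P_{l-1}=0$, so $W_{l-1}=0$ by (A). For $l=0$ this holds by convention. Now (20) gives $b_{l+1}<0$. To contradict (B), it suffices to show that $s_m\ge1$ in the chain $y^l$, because then $P_{l+1}=1$.

The function $F$ depends on this chain through $Q-7\zeta\Gamma$. For $0\le j\le m$, let $v^j$ be the direction in the variables $y^l$ that changes $u_i$ at the rate

$$\frac1k\max\Big\{0,1-\frac{|i-jk|}k\Big\}.$$

Then $v^j\ge0$, $v^j_{jk}=1$ and $\|v^j\|_1\le2$, and $v^j$ vanishes at the other multiples of $k$. By (18), the derivative of $F$ along $v^j$ is at least $-\zeta/50$.

Since $r/k^3=\zeta$, the derivative of $Q$ along $v^j$ is $\zeta(2s_j-s_{j-1}-s_{j+1})$ for $0<j<m$. It is $\zeta(s_0-s_1)$ for $j=0$ and $\zeta(s_m-s_{m-1})$ for $j=m$. All $s_j$ are nonnegative, and so is $\chi'(s_m)\beta(Y_{l+1}/r)$. Therefore

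$$s_0-7\beta'(s_0)\ge-\tfrac1{50},\qquad 2s_j-s_{j-1}-7\varphi'(s_j)\ge-\tfrac1{50}\quad(1\le j\le m).$$

The first inequality forces $s_0>1$. If $s_{j-1}\ge1$, the second gives $s_j\ge0.49$ and excludes $s_j\in[1/4,1]$, so $s_j>1$. By induction $s_m>1$, which completes the proof. □

### 5.2 Embedding into the simplex

A deterministic first-order method chooses each query point in $\mathbb R^n$ as a function of the previous oracle answers. Its output counts as a query. The simplex is not invariant under rotations, so we apply the resisting oracle of [3] with directions close to coordinate axes.

**Theorem 2.** *There are absolute constants $c_0,C,\varepsilon_0>0$ with the following property. Let $\nu\in[0,1]$, $0<\varepsilon\le\varepsilon_0$ and $n\ge C\varepsilon^{-6}$. For every deterministic first-order method there is $f\in C^3(\mathbb R^n)$ such that:*

- *on Δ, the gradient is 1-Lipschitz, the Hessian is ν-Hölder with constant 1, and $\max f-\min f\le1$;*
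- *every feasible point among the first $c_0\,\varepsilon^{-p(\nu)}$ queries has gap larger than ε.*

*Proof.* Let $f(x)=F(\tau U^Tx)/C_2$, where $U\in\mathbb R^{n\times d}$ has orthonormal columns $U_1,\dots,U_d$. By Lemma 3, the first requirement holds for a large absolute constant $C_2$, whatever $U$ is. Take $\zeta=200C_2\varepsilon$.

We choose $U_j$ after the $j$-th query $x^j$ has been made. The span of $x^1,\dots,x^j,U_1,\dots,U_{j-1}$ has dimension at most $2d$. Hence there is an index $\pi(j)$, different from $\pi(1),\dots,\pi(j-1)$, such that the projection of $e_{\pi(j)}$ onto this span has squared norm at most $2d/(n-d)$. Let $U_j$ be the normalized projection of $e_{\pi(j)}$ onto the orthogonal complement of the span.

By construction, $U_i^Tx^j=0$ for all $i\ge j$. By the zero-chain property, $f(x^j)$ and $\nabla f(x^j)$ depend only on $U_1,\dots,U_j$. The answers to the first $d$ queries are therefore consistent with the final matrix $U$.

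Let Π be the matrix with columns $e_{\pi(j)}$. Since $\|U_j-e_{\pi(j)}\|^2\le4d/(n-d)$, we have

$$\|U-\Pi\|\le\frac{2d}{\sqrt{n-d}} .$$

As $d=O(\zeta^{-2})$, a large $C$ makes this an arbitrarily small multiple of ζ. Also $\tau\Pi^T\Delta=K$, because $n>d$.

Let $x^j\in\Delta$ with $j\le d$, and put $w=\tau\Pi^Tx^j$. Since $U_d^Tx^j=0$, the last coordinate of $w$ is at most $\tau\|U-\Pi\|\le1$. By Lemmas 3 and 4,

$$C_2\,G(x^j)=\max_{x\in\Delta}\nabla F(\tau U^Tx^j)^T\tau U^T(x^j-x)\ge G_K(w)-O(\|U-\Pi\|)>\frac\zeta{200}.$$

Thus $G(x^j)>\varepsilon$. Finally, $d\ge c_0\,\varepsilon^{-p(\nu)}$ for an absolute constant $c_0>0$. □

## 6 Extension to minimization problems over the ℓ₁-ball

Consider the problem $\min\{h(x):\|x\|_1\le\tau\}$, where $h\in C^1(\mathbb R^n)$ and the radius $\tau>0$ is now arbitrary. Its Frank-Wolfe gap is $\nabla h(x)^Tx+\tau\|\nabla h(x)\|_\infty$. Let $Z=\tau[\,I\ \ {-I}\,]$, and let $f(u)=h(Zu)$ on the unit simplex of $\mathbb R^{2n}$.

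**Corollary 1.** *Let $\nabla h$ be $L_h$-Lipschitz on the ball. Apply Algorithm 2 to $f$ with $L=2\tau^2L_h$, under Assumption 1 in dimension $2n$. Then statements (a) and (b) of Theorem 1 hold for the images under $Z$ of the generated points. If $h$ is twice continuously differentiable and $\nabla^2h$ is ν-Hölder on the ball with constant $M_h$, statement (c) holds with $M=(\sqrt2\,\tau)^{2+\nu}M_h$.*

*Proof.* The matrix $Z$ maps the simplex onto the ball, and $\nabla f(u)=Z^T\nabla h(Zu)$. Hence the gap of $f$ at $u$ equals the gap of $h$ at $Zu$, and one oracle call for $h$ provides one for $f$. The constants follow from $\|Z\|=\sqrt2\,\tau$. □

## 7 Conclusions

Adding a working-set step to the active-set Frank-Wolfe framework preserves its convergence to stationary points and gives dimension-free complexity bounds. For deterministic first-order methods on a simplex of large dimension, with normalized Euclidean smoothness constants and objective range, the number of oracle calls needed to reach gap ε is $\Theta(\varepsilon^{-2})$ with a Lipschitz gradient alone. It is $\Theta(\varepsilon^{-5/3})$ when the Hessian is Lipschitz as well. One algorithm attains both rates and all the intermediate Hölder rates.

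We have not proved a lower bound for randomized methods or for the ℓ₁-ball, and we have not tested the algorithm numerically.
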